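# The critical dimension for linear-cost majority consensus by finite automata on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanti, Holden, Peres and Ranade studied how much memory $n$ nodes with Poisson clocks need in order to agree on their majority bit with $O(n)$ communications. On the complete graph they showed that the memory must grow with $n$. We study the question on bounded-degree networks, for nodes that can toss coins and tell their own links apart. Suppose that random walk on the network satisfies a $d$-dimensional bound on its return probabilities. For $d>2$ we construct a single finite automaton, independent of $n$, that reaches consensus with high probability using $O(n)$ communications in expectation, even when the margin is one vote. It also elects a leader. This covers bounded-degree expanders and lattices of dimension at least three. For every $d<2$ we show that no finite automaton reaches such consensus at linear cost on all networks satisfying the bound. In the critical dimension we obtain linear cost on the square torus with compass directions, while on the cycle every finite automaton needs order $n\log n$ communications.

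## 1 Introduction

A battery-powered device has little memory, and it pays for every connection that it opens. Fanti, Holden, Peres and Ranade [FHPR20] showed that these two constraints are in tension. A node with few states cannot wait for long, so it must either call frequently or fall silent until it is called. On the complete graph both options are expensive. With a bounded number of states, consensus costs $\Omega(n\log n)$ communications, even if the majority has a constant advantage.

The sensor networks that motivate this problem are sparse. We show that on many sparse networks a bounded number of states is enough for linear cost, with no knowledge of $n$ and no assumption on the advantage. The deciding parameter is the dimension of the network, and its critical value is two.

**Model.** The full definitions are in Section 2. The nodes form a connected graph of degree at most $\Delta$. Each node holds a bit and runs the same finite automaton. When its Poisson clock rings, a node may call a uniformly random neighbor at unit cost. We write $N_{\rm total}$ for the number of calls ever made, and $N_{\rm consensus}$ for the number made until all nodes permanently believe the majority bit. We make two additions to the model of [FHPR20]: nodes may toss coins, and a node sees which of its own links a call uses.

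Let $P$ be the lazy random walk that crosses each incident edge with probability $1/(2\Delta)$. Let $\mathcal G(\Delta,d,C_0)$ be the class of networks of degree at most $\Delta$ such that
$$P^t(x,x)-\frac1n\le C_0\,t^{-d/2}\qquad\text{for all nodes }x\text{ and all }t\ge1. \tag{1}$$

### 1.1 Main results

**Theorem 1 (Upper bound, $d>2$).** *For $\Delta\ge2$ and $d>2$ there is a finite-state protocol, depending only on $\Delta$ and $d$, with the following property. For every $C_0$ there is a $C$ such that, on every network in $\mathcal G(\Delta,d,C_0)$ and for all initial bits:*

1. *$\mathbb E N_{\rm total}\le Cn$, and all activity stops after expected time at most $Cn$.*
2. *With probability at least $1-C/\log n$, every node ends up believing the majority bit, and exactly one node ends up marked as leader.*

*Let $n_0,n_1$ be the numbers of zeros and ones. The majority bit may be replaced by any Boolean function of $(n_0,n_1)$ that is computable in polynomial time from their binary expansions. The protocol then also depends on this function.*

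Condition (1) holds whenever every set $A$ of at most $n/2$ nodes has at least $c|A|^{1-1/d}$ boundary edges [MP05]. So Theorem 1 applies to bounded-degree expanders, and to boxes and tori of any fixed dimension $d\ge3$. By [TT20, Theorem 1.10], vertex-transitive graphs of diameter at most $n^{1/d}$ satisfy this isoperimetric inequality. Hence the theorem also applies to all such graphs of bounded degree when $d>2$.

The exponent $2$ cannot be lowered. We write w.h.p. for probability tending to $1$ as $n\to\infty$, uniformly over the networks considered.

**Theorem 2 (Lower bound, $d<2$).** *For every $d\in(0,2)$ there is a $C_0$ with the following property. Let the initial bits be independent and fair, and suppose that a finite-state protocol reaches consensus w.h.p. on $\mathcal G(4,d,C_0)$. Then for every $M$ there are arbitrarily large networks in this class on which $\mathbb P[N_{\rm consensus}>Mn]\ge1/4$.*

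The next two results complete the picture for tori whose links are labelled by direction. On these, finite automata achieve linear cost if and only if the dimension is at least two.

**Theorem 3 (Upper bound, square torus).** *There is a finite-state protocol satisfying the conclusions of Theorem 1 on all tori $\mathbb Z_L^2$, $L\ge3$, whose links are labelled by compass direction.*

**Theorem 4 (Lower bound, cycle).** *Let the initial bits be independent and fair. If a finite-state protocol reaches consensus w.h.p. on cycles with links labelled left and right, then for some $c>0$ we have $N_{\rm consensus}\ge cn\log n$ with probability at least $1/2-o(1)$.*

Our protocols are slow, and their number of states is a large constant. The nodes fall silent without knowing that their beliefs are final, so we do not obtain terminal consensus in the sense of [FHPR20]. The lower bounds concern automata that do not depend on $n$, and they use nearly balanced inputs. We leave open the case of general networks with $d=2$.

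### 1.2 Related work

The table compares our results with the known bounds in the model where nodes may stay silent.

| Network | States | Margin | Communications | Reference |
|---|---|---|---|---|
| Complete | $O((\log\log n)^3)$ | linear | $O(n)$ | [FHPR20] |
| Complete | $s<\log\log n-O(1)$ | linear | $\Omega(n\log n/s)$ | [FHPR20] |
| Complete | $s=O((\log\log n)^3)$ | linear | $O(n\log n/s)$ | [BP21] |
| Class (1), $d>2$ | $O(1)$ | any | $O(n)$ | Theorem 1 |
| Square torus with compass | $O(1)$ | any | $O(n)$ | Theorem 3 |
| Class (1), $d<2$, worst case | $O(1)$ | any | not $O(n)$ | Theorem 2 |
| Cycle | $O(1)$ | any | $\Omega(n\log n)$ | Theorem 4 |

Population protocols on graphs compute the exact majority with four states [DV12]. Faster protocols use more states [RSSV25] or restrict to trees [RSV26], and counting is studied in [BEF+26]. In that model nodes cannot decline an interaction. Order $n\log n$ interactions therefore pass before every node has taken part in one.

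In message-passing networks, Kutten, Pandurangan, Peleg, Robinson and Trehan [KPP+15] elect a leader with a number of messages linear in the number of edges. Well-connected graphs allow fewer [GRS18, KM21]. These algorithms use identifiers or knowledge of $n$, and their memory grows with $n$. Election in anonymous networks of unknown size is treated in [AM94, KM21], with growing memory and superlinear bounds on the cost. On rings of unknown size, Mansour and Zaks [MZ87] proved that deterministic algorithms need $\Omega(n\log n)$ bits to recognize a non-regular language. We know of no earlier linear bound for majority with arbitrary margin by finite automata on expanders or tori.

**Outline.** Section 2 defines the model. Section 3 outlines the proofs, and Section 4 identifies the techniques that we borrow. Theorem 1 is proved in Section 5, Theorems 2 and 4 in Section 6, and Theorem 3 in Section 7.

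## 2 The model

A *network* is a finite connected simple graph with $n\ge2$ nodes, in which each node has numbered its incident edges. These numbers are called *ports*. They are arbitrary unless stated otherwise.

A *protocol* has a finite set of states, each carrying a *belief bit*. The initial state of a node is determined by its bit and its degree. Nodes have independent unit rate Poisson clocks.

At a ring, the node updates its state and decides whether to call, according to a distribution that depends only on its state. A call goes through a uniformly random port. The new states of its two ends are drawn from a distribution that depends only on their states and on the two port numbers of the edge. All transition probabilities are rational, and nothing in the protocol depends on $n$.

Let $\mathfrak b$ be the majority bit, with ties resolved as $0$. Let $N(t)$ be the number of calls up to time $t$. Let $\tau_{\rm consensus}$ be the infimum of the times after which all beliefs equal $\mathfrak b$ forever. Then $N_{\rm consensus}=N(\tau_{\rm consensus})\le N(\infty)=N_{\rm total}$.

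A state is *passive* if a node in that state almost surely makes no call until it has been called. Logarithms are in base $2$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the particular network.

## 3 Proof outlines

### 3.1 Upper bound

Suppose first that there is a unique leader. It can send one token through the network to build a uniform spanning tree and count the bits along it. When $d>2$, few nodes of this tree have tall subtrees, and the whole computation costs $O(n)$. We call this computation a *job*.

Without a leader, many nodes start jobs, and all jobs but one must be stopped cheaply. This is done by *walkers*, which are independent random walks with lifetimes of tail roughly $t^{-1-\epsilon}$. A walker cancels every job whose territory it steps on. When its life ends, it starts a job of its own. The walkers cost $O(n)$ because their mean lifetime is finite.

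At time $t$ there are about $nt^{-1-\epsilon}$ walkers. Together they make about $t^{1-\epsilon}$ visits to a typical territory of size $t$. When $d>2$, each single walker contributes far fewer visits than this, so almost every such territory is hit. Thus job lifetimes also have finite mean. The last walker outlives the others for long enough to cancel all remaining jobs, and then its own job runs alone.

A walker must remember its age, which it stores in a small tree of nodes that moves with it. Walkers can therefore obstruct one another, and part of the analysis controls this dependence.

### 3.2 Lower bounds

On the cycle, a fraction $c/t$ of the nodes must be non-passive at time $t$. Otherwise a cycle of length $Ct$ would fall silent before its majority could be known. Summing over $t$ gives $n\log n$.

For $d<2$, a network may contain large pieces that are attached by only two edges. If the cost is linear, most edges go unused for a long period after some fixed time $T$. With probability bounded below, the two attaching edges behave up to time $T$ as if the piece were a separate network. The piece must then re-examine a constant fraction of its edges. Pieces can be attached at unboundedly many scales, which contradicts linear cost.

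## 4 Comparison of algorithms and proof techniques

Trading time for messages goes back to Frederickson and Lynch [FL87]. In their setting waiting is free, whereas a finite automaton must communicate in order to keep time. Kowalski and Mosteiro [KM21] let random walks discover the territories of rival candidates, with parameters chosen from a known $n$. Our heavy-tailed lifetimes replace that knowledge. Counters spread over several nodes appear in [IL94, BGZ26].

We sample the spanning tree with Wilson's algorithm [Wil96]. Our bound on its heights is a finite version of Hutchcroft's interlacement argument [Hut18]. On the square torus we use Scheidegger's drainage network [Sch67] instead.

The distinction between passive and non-passive states comes from [FHPR20]. The splicing in Section 6.2 is a probabilistic form of Angluin's covering argument [Ang80]. The derivation of (1) from a Nash inequality is standard [DS96].

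## 5 Upper bound for $d>2$

### 5.1 The protocol

Set $\alpha=1-2/d$ and $\gamma=\alpha/10$. Choose $\epsilon\in(0,\gamma/10]$ such that $\kappa=(1+\epsilon)\ln2$ is rational. Define
$$B=\lceil4\epsilon^{-1}\log\Delta\rceil,\qquad k(s)=\lceil B^{-1}\log(s+1)\rceil,\qquad \eta=\frac1{10(\Delta+1)}.$$
A small rational constant $p_0>0$ is fixed after Lemma 8.

**Cells and heads.** A node stores its degree, its initial bit, its belief and a leader flag. It also has five *cells* of constant size, one in each of the *layers* $W_0,W_1,J_1,J_2,J_3$. A cell is free or occupied, and its contents are initialized when it is claimed.

All activity is carried out by *heads*, which are finite controls that travel between nodes. A node has a fixed number of slots for heads. In one *move*, a head either acts on its own node, or names a port, acts on the memory at both ends of that edge, and possibly crosses it.

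Moves are implemented as follows. At a ring, the node selects one of its slots uniformly.

- If the head in that slot names a port, the node calls. If the call uses the named port, the move is executed with probability $\deg/\Delta$.
- If the head names no port, the move is executed with probability $1/\Delta$, without a call.
- If the slot is empty, nothing happens.

So all heads move at the times of independent Poisson processes of the same rate. We rescale time to make this rate $1$. Each head then causes calls at rate at most $\Delta$, and
$$\mathbb EN_{\rm total}\le\Delta\cdot\mathbb E[\text{sum of the lifetimes of all heads}]. \tag{2}$$

Occupied cells form rooted trees. Each cell records its parent and children, which lie at the same node or at neighboring nodes. A *tour* of a tree in one layer is a depth-first traversal. At each cell it spends one move on each port number $1,\dots,\Delta$, either descending to a child, inspecting a neighbor or idling. It spends one more move returning to the parent. Thus a tour takes exactly $\Delta+1$ moves per cell, whatever the shape of the tree.

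**Walkers.** Every node starts with one walker head, which occupies no cell. At its first move the head disappears with probability $1-p_0$. Otherwise it claims the $W_0$ cell of its node $X_0$ and writes the number $1$ there. We count this move as part of step $1$.

At the start of step $s$, the walker owns a tree of $k(s)$ cells in $W_0$ or $W_1$, rooted at $X_{s-1}$. The tree holds $s$ in binary, with $B$ digits per cell. The step has four parts.

1. The walker samples $X_s$ from $P(X_{s-1},\cdot)$ and claims the cell at $X_s$ in the other walker layer. If the $J_1$ cell at $X_s$ is occupied, it sets an *alarm* bit in that cell.
2. It grows the new tree to $k(s+1)$ cells. It adds one leaf per tour, namely the first free cell that it inspects in that layer. It then writes $s+1$ into the new tree.
3. It frees the old tree.
4. It tours the new tree once more. With probability $\kappa2^{-\lfloor\log s\rfloor}$ it *retires*. In that case this tour frees the tree, and the walker launches a job at $X_s$.

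In part 2, marks record which cells have been treated, and the head passes between the trees at their roots. The retirement decision uses one coin per binary digit of $s$, tossed during the copying. The number of moves in step $s$ is therefore a function $w(s)$ of $s$ alone, with $ck(s)^2\le w(s)\le Ck(s)^2$.

The walker *fails* if a cell that it needs as a root is occupied, or if a tour in part 2 finds no free cell. It then frees its trees and disappears without launching a job. This takes no more moves than the rest of the step would have taken.

**Jobs.** A launch at a node $\rho$ has no effect if the $J_1$ cell there is occupied. Otherwise that cell becomes the root of a new *job*. A job owns a tree of cells in $J_1,J_2,J_3$, and its $J_1$ cells form its *territory*. It has two heads: a *keeper*, moving at rate $1$, and a *worker*, slowed by a coin to rate $\eta$.

Both heads move only along edges of the job's tree. The tree changes in only two ways:

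- The worker claims a free cell as a child of its current cell.
- A head frees the leaf that it stands on and moves to the parent.

If the worker frees the keeper's cell, it carries the keeper along. If the keeper frees the worker's cell, the worker disappears. The worker never frees territory cells. These rules keep different jobs disjoint, although a head cannot recognize who owns a neighboring cell.

The worker runs the following program.

1. *Explore.* Perform a depth-first search through free $J_1$ cells, claiming each one and lighting a *candle* bit in it. This takes $\Delta+1$ moves per cell. Record at the root that the search has ended.

2. *Build a spanning tree.* Mark $\rho$ as attached and tour the territory. At each unattached node start a $P$-walk, and store its loop erasure as a path of $J_2$ cells. When the walk steps to a neighbor $v$:
   - If $v$ is attached, retract the whole path. Mark each of its nodes as attached, with an arrow to its successor.
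   - Otherwise, if the $J_2$ cell at $v$ is free, claim it.
   - Otherwise, flag that cell, retract the path until a flag is met, and clear the flag.

3. *Count.* Do the following for $b=0$ and then for $b=1$. Copy the tree of arrows into $J_3$ by a depth-first search from $\rho$. Put a token on each node with initial bit $b$. Tour this copy repeatedly until no token remains. In each tour remove the first, third, fifth, … token met. When leaving a cell upward, free it if it has no token and no child. The parity of the number of tokens met in the $j$th tour is the $j$th least significant digit of $n_b$. Write it on a tape laid along the tour of the territory.

4. *Announce.* Compute the answer on this tape by simulating a Turing machine. Tour the territory, setting each belief to the answer and leaving the leader flag on only at $\rho$. Finally set the alarm at $\rho$.

Attachment marks, arrows and flags are scratch fields of occupied cells. Stage 1 and the keeper never read them. If the worker meets a situation that its program does not provide for, it idles.

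The keeper tours the territory repeatedly. In each tour that starts after stage 1 has ended, it puts out the first, third, fifth, … lit candle. It begins *demolition* at the end of any tour in which it saw an alarm, or after which no candle is lit. During demolition it moves to a child if there is one, and otherwise frees its current cell. The job ends when the root is freed.

Each occupied cell belongs to a living walker or job, and only its owner's heads can stand on it. So a fixed number of slots suffices, and the protocol has finitely many states.

### 5.2 Analysis

Theorem 1 follows from Lemmas 7, 12 and 13. We begin with the estimates that use (1).

**Lemma 5.** *For every nonempty set $A$ and every starting node, the $P$-walk avoids $A$ for $t$ steps with probability at most $2\exp(-ct|A|^\alpha/n)$.*

*Proof.* The matrix with entries $P^t(x,y)-1/n$ is positive semidefinite. So (1) gives
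$$|P^t(x,y)-1/n|\le C_0t^{-d/2}. \tag{3}$$
Let $m=|A|$, $\ell=\lceil nm^{-\alpha}\rceil\ge n^{2/d}$ and $t_0=\lceil(2C_0n)^{2/d}\rceil\le C\ell$. The expected number of visits to $A$ at times in $[t_0,t_0+\ell)$ is at least $\ell m/(2n)\ge m^{2/d}/2$. From any start, the expected number of visits within $\ell$ steps is at most
$$1+\frac{\ell m}{n}+\sum_{t\ge1}\min(1,C_0mt^{-d/2})\le Cm^{2/d}.$$
Hence $A$ is hit within $t_0+\ell$ steps with probability at least $c$. Iterating proves the lemma. ∎

Let $X^x$ be the path of the walker that starts at $x$, continued forever. We use only three properties of these paths.

- **(P0)** $\sum_x\mathbb P[X^x_s=v]=1$ for all $s$ and $v$.
- **(P1)** Let $S\le n^{1-\gamma}$ and $S\le s\le3S$. Given the choices made in the first $s$ steps, the expected number of visits to any one node in steps $[s+S^{2/3},3S]$ is at most $CS^{-\gamma/2}$.
- **(P2)** Let $n$ be large, $s\le3n$ and $|A|\ge n^{1-2\gamma}$. Given the choices made in the first $s$ steps, the path visits $A$ within the next $n^{1-2\gamma}$ steps with probability at least $1/2$.

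Property (P0) holds because $P$ is symmetric. By (3), the expectation in (P1) is at most $CS^{-(d-2)/3}+3S/n$. Property (P2) follows from Lemma 5, since $\alpha(1-2\gamma)>2\gamma$.

The *height* of a node in a rooted tree is its largest distance to a descendant.

**Lemma 6.** *Let $1\le h\le2\sqrt n$. In a uniform spanning tree rooted at any given node $\rho$, the expected number of nodes of height at least $h$ is at most $Cnh^{-\alpha/2}$.*

*Proof.* Let $(Y_t)_{t\in\mathbb Z}$ be the stationary $P$-walk. For each node other than $Y_t$, take the edge by which the walk last left it before time $t$. These edges form a spanning tree $\mathcal T_t$ directed towards $Y_t$. The pair consisting of the tree and its root is uniformly distributed [Ald90, Bro89].

Suppose that $v$ has height at least $h$ in $\mathcal T_\ell$ and is not visited during $[0,\ell]$. The last visit to each descendant of $v$ precedes the last visit to $v$. So some directed path of $h$ edges ending at $v$ is unvisited during $[0,\ell]$, and this path already belongs to $\mathcal T_0$. The tree $\mathcal T_0$ has at most $n$ directed paths of $h$ edges. By Lemma 5, the expected number of nodes of height at least $h$ in $\mathcal T_\ell$ is at most
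$$\ell+1+2n\exp(-c\ell h^\alpha/n).$$
Take $\ell=\lceil nh^{-\alpha/2}\rceil$. Moving the root to $\rho$ changes heights only on the path from $\rho$ to $Y_\ell$. All but at most $h$ nodes of that path have already been counted, and $h\le Cnh^{-\alpha/2}$. ∎

Call a job *solitary* if no other walker or job exists when it is launched. At most one job is solitary, and it finds all cells free.

**Lemma 7.** *Given the past at its launch, a solitary job has expected lifetime at most $Cn$. With probability at least $1-C/\log n$, it leaves the correct answer at every node and exactly one leader.*

*Proof.* For bounded $n$, the candles bound the expected lifetime and the probability bound is vacuous. So let $n$ be large, and first ignore demolition.

Stage 1 claims every node. Stage 2 is Wilson's algorithm. By [Wil96], it outputs a uniform spanning tree, and its expected number of walk steps is the mean commute time between $\rho$ and a uniform node. This is $O(n)$ by Lemma 5. Every retraction is charged to the step that claimed the cell.

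In stage 3, after $j\le\log n$ tours the copy consists of the root and the paths to it from at most $n2^{-j}$ tokens. A node on such a path either lies within distance less than $h$ of its token or has height at least $h$. By Lemma 6 with $h=\lceil2^{j/2}\rceil$, the expected size of the copy is at most $Cn2^{-\alpha j/4}$. These sizes sum to $O(n)$. The tape operations take $(\log n)^{O(1)}$ moves and space. So the worker finishes, with the correct output, in expected time $O(n)$.

The keeper makes $O(n)$ moves in expectation during this time, and it needs at least $n\log n$ moves to put out the candles. Markov's inequality gives the probability bound.

Demolition begins at most two tours after the worker would finish. It starts with at most $3n$ cells and needs at most two moves per cell, while the worker adds cells at rate at most $\eta$. Its expected duration is therefore $O(n)$. ∎

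We now turn to the walkers. Describe walker $x$ by three independent objects: its path $X^x$, its clock, and the step $\zeta_x$ in which it would retire if it never failed. Put $\zeta_x=0$ if it disappears at its first move. These triples are independent for different $x$. The retirement probabilities sum to $\kappa$ over each dyadic range of steps, so
$$cp_0s^{-1-\epsilon}\le q(s):=\mathbb P[\zeta_x\ge s]\le Cp_0s^{-1-\epsilon}\qquad(s\ge1). \tag{4}$$

The clock alone determines the time interval $I^x_s$ allotted to step $s$, for every $s\ge1$. Let $\tau_x$ be the end of $I^x_{\zeta_x}$, or the time of the first move if $\zeta_x=0$. Since $w(s)\le C\log^2(s+1)$, Poisson tail bounds give
$$\mathbb P[\tau_x>t]\le Ct^{-1-\epsilon/2}. \tag{5}$$

A *threat* to $x$ is a triple $(y,s,s')$ such that
$$y\ne x,\qquad s'\le\zeta_y,\qquad I^x_s\cap I^y_{s'}\neq\emptyset,\qquad \operatorname{dist}(X^x_s,X^y_{s'})\le k(s+1)+k(s'+1).$$
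Its *order* is $\max(s,s')$.

The cells that $x$ owns or tries to claim in step $s$ lie within distance $k(s+1)$ of $X^x_s$. If $k(s+1)\le n$, then by connectedness $x$ can fail in step $s$ only by meeting a cell of another walker. In that case it has a threat of order at least $s$. We use this only for large $n$ and $s\le3n$, where $k(s+1)\le n$ holds.

**Lemma 8.** *Given $X^x$ and $\zeta_x$, the expected number of threats to $x$ of order at least $S$ is at most $C_1p_0S^{-\epsilon/2}$, for every $S\ge1$. The constant $C_1$ depends only on $\Delta$ and $\epsilon$.*

*Proof.* By the choice of $B$, a ball of radius $k(s+1)+k(s'+1)$ has at most $C(ss')^{\epsilon/4}$ nodes. Summing over $y$ with (P0) bounds the expectation by
$$C\sum_{\max(s,s')\ge S}\mathbb P[I_s\cap I'_{s'}\ne\emptyset]\,(ss')^{\epsilon/4}q(s'),$$
where $I$ and $I'$ come from two independent clocks.

Suppose that one of $s,s'$ exceeds a large constant times the other. An overlap then requires one clock to ring at least $\max(s,s')-1$ times, and at least twice as often as the other clock. This has probability at most $Ce^{-c\max(s,s')}$, so these terms contribute at most $Cp_0e^{-cS}$.

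Each remaining term of order in $[2^j,2^{j+1})$ has $(ss')^{\epsilon/4}q(s')\le Cp_02^{-j(1+\epsilon/2)}$. The intervals form two partitions of the time axis, so at most $2^{j+2}$ pairs of such order overlap. Summing over $j$ proves the lemma. ∎

Fix a rational $p_0\in(0,1)$ with $C_1p_0\le1/10$. For a large integer $S$, call $x$ *punctual* if $\zeta_x\ge3S$, step $S$ starts after time $S/2$, and step $3S$ ends before time $S\log^3S$. Let $U_S$ be the set of punctual walkers with no threat of order at most $S$.

**Lemma 9.** *Let $S$ be large, and let $f_x\in[0,1]$ be a function of $X^x$. Put $F=\sum_{x\in U_S}f_x$ and $\mu=q(3S)\sum_x\mathbb Ef_x$. Then $\mathbb EF\ge\mu/2$ and $\operatorname{Var}F\le C\mu$.*

*Proof.* The clock conditions hold with probability tending to $1$ as $S\to\infty$. So the first bound follows from Lemma 8.

Let $g_x=f_x\mathbf 1\{\zeta_x\ge3S\}$. Let $Z_y$ be the sum of $g_x$ over those $x$ to which $y$ poses a threat of order at most $S$. Deleting walker $y$ changes $F$ by at most $g_y+Z_y$. The Efron–Stein inequality gives
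$$\operatorname{Var}F\le\sum_y\mathbb E(g_y+Z_y)^2 .$$
Given the triple of $y$, the terms of $Z_y$ are independent and lie in $[0,1]$. For two walkers, at most $2S$ pairs of steps of order at most $S$ overlap. So by (P0), the conditional mean of $Z_y$ is at most $q(3S)\cdot2S\cdot CS^{\epsilon/2}\le C$. Hence $\mathbb EZ_y^2\le C\,\mathbb EZ_y$. Finally, $\sum_y\mathbb EZ_y\le\mu/10$ by Lemma 8, and $\sum_y\mathbb Eg_y^2\le\mu$. ∎

The sets in the next lemma may depend on the walkers. This is needed because territories do.

**Lemma 10.** *Fix $c_1>0$. Let $S$ be large, with $S\le n^{1-\gamma}$, and let $c_1S\le m\le S$. Let $\mathcal A$ be a family of disjoint sets of $m$ nodes, determined by the run up to time $S/2$. The expected number of sets in $\mathcal A$ that no living walker visits during $[S/2,S\log^3S]$ is at most $CnS^{-1-\epsilon/2}$.*

*Proof.* Let $\mathcal F$ be generated by all clocks, all $\zeta_x$, the coins of all jobs, the choices in the first $S$ steps of every path, and the full paths of the walkers that are not punctual. Both $\mathcal A$ and $U_S$ are $\mathcal F$-measurable. Given $\mathcal F$, the punctual paths continue independently.

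Let $\xi(v)$ count the visits to $v$ by paths of $U_S$ in steps $2S+1,\dots,3S$. Let $g(v)=\mathbb E[\xi(v)\mid\mathcal F]$, and extend $\xi$ and $g$ additively to sets. Put $\lambda=Sq(3S)/2$, which has order $S^{-\epsilon}$. By (P1) and $\gamma/2\ge5\epsilon$, each walker contributes at most $CS^{-5\epsilon}$ to $g(v)$. Lemma 9 and (P0) give
$$\mathbb Eg(v)\ge\lambda,\qquad\operatorname{Var}g(v)\le C\lambda S^{-5\epsilon}.$$
An unvisited set $A$ falls into one of three cases.

*(a) $g(A)<\lambda m/2$.* Then $\sum_{v\in A}|g(v)-\mathbb Eg(v)|\ge\lambda m/2$. By disjointness, the expected number of such sets is at most
$$\frac{2}{\lambda m}\sum_v\sqrt{\operatorname{Var}g(v)}\le C\frac nmS^{-2\epsilon}.$$

*(b) $g(A)\ge\lambda m/2$ and $\xi(A)<\lambda m/4$.* By (P1), after any visit to $A$ a path makes at most $S^{2/3}+CmS^{-5\epsilon}\le CS^{1-5\epsilon}$ further visits in expectation. So the second moment of its number of visits is at most $CS^{1-5\epsilon}$ times the mean. Therefore $\operatorname{Var}(\xi(A)\mid\mathcal F)\le CS^{1-5\epsilon}g(A)$. By Chebyshev's inequality, each of the at most $n/m$ sets is in this case with conditional probability at most $CS^{-4\epsilon}$.

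*(c) $\xi(A)\ge\lambda m/4$.* All these visits then belong to walkers in $U_S$ that have failed. Each of these has a threat of order greater than $S$. By Lemma 8, the expected total number of such visits is at most $nq(3S)\cdot CS^{-\epsilon/2}\cdot S$. So the expected number of sets in this case is at most $C(n/m)S^{-\epsilon/2}$. ∎

Call a job *$a$-regular* if, at every age $u\ge\sqrt a$, the numbers of rings of its keeper and worker are within $10\%$ of $u$ and $\eta u$. This fails with probability at most $Ce^{-c\sqrt a}$. Set
$$m(a)=\lceil a/\log^4a\rceil,\qquad K=20(\Delta+1)^2.$$

**Lemma 11.** *Let $a$ be large, and suppose that an $a$-regular job lives longer than $a$. Then its territory contains no alarm up to age $a/8$. Moreover, the territory loses no cell up to age $a/2$, and it has at least $m(a)$ cells by age $Km(a)$.*

*Proof.* A tour or demolition that is under way at age $u\ge\sqrt a$ ends by age $2u$. Indeed, the keeper rings at least $0.7u$ times in $[u,2u]$. The job makes at most $1+2.2\eta u$ claims by age $2u$, and each claim accounts for at most $\Delta+1$ moves of the tour or demolition.

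It follows that demolition has not begun by age $a/2$. If there were an alarm by age $a/8$, a complete tour would see it and end by age $a/2$, which is impossible.

By age $Km(a)$ the worker has rung more than $(\Delta+1)m(a)$ times. So either the territory has $m(a)$ cells, or stage 1 has ended with fewer. In the second case the candles are out after at most $(\Delta+1)m(a)(\log m(a)+2)=o(a)$ further moves of the keeper. This again starts demolition before age $a/2$. ∎

**Lemma 12.** *Let $a_*=n^{1-\gamma}$. With probability at least $1-Cn^{-\epsilon/10}$, there is a solitary job, and every other job lives for time at most $a_*$.*

*Proof.* We may assume that $n$ is large. Let $S_0=\lceil n^{(1-\epsilon/10)/(1+\epsilon)}\rceil\ge n^{1-2\epsilon}$. By (4), $nq(S_0)$ has order $n^{\epsilon/10}$. Each of the following events fails with probability at most $Cn^{-\epsilon/10}$.

(i) *$U_{S_0}$ is nonempty.* Apply Lemma 9 with $f_x=1$.

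(ii) *No walker with $\zeta_x\ge S_0$ has a threat of order at least $S_0$.* This follows from Lemma 8.

(iii) *Any two walkers with $\zeta_x,\zeta_y\ge S_0$ satisfy $|\tau_x-\tau_y|>a_*$.* For $s\ge S_0$ we have $\mathbb P[\zeta_x=s]\le2q(S_0)/S_0$. Given $\tau_y$, the expected number of steps of $x$ that end within $a_*$ of $\tau_y$ is at most $2a_*$. So the failure probability is at most $4n^2q(S_0)^2a_*/S_0\le Cn^{3\epsilon-\gamma}$.

(iv) *All $\tau_x\le n$. Every job is $a_*$-regular. Every walker's clock rings $t\pm n^{2/3}$ times by time $t$, for all $t\le2n$.* Use (5) and Poisson tail bounds.

(v) *Whenever a territory first reaches $m(a_*)$ cells at a time $t\le n$, every path $X^x$ visits these cells within the first $n^{1-3\gamma/2}$ steps that begin after $t$.* Condition on the past at $t$. On (iv), all the steps concerned are below $3n$. Apply (P2) repeatedly and take a union bound over the at most $n^2$ pairs of a job and a path.

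Assume (i)–(v). By (ii), a walker that completes step $S_0$ never fails. By (i) and (ii), some walker completes step $3S_0$. Let $z$ be the last walker to retire. By (iv), every interval $I^x_{S_0}$ ends more than $a_*$ before every interval $I^y_{3S_0}$ does. Together with (iii), this shows that all walkers other than $z$ are gone before time $\tau_z-a_*$.

Suppose that a job launched by one of them lives longer than $a_*$. By Lemma 11 it has $m(a_*)$ cells by age $a_*/16$. By (iv), $z$ completes more than $n^{1-3\gamma/2}$ steps in the next $a_*/16$ time units. By (v), it sets an alarm in this territory by age $a_*/8$, contradicting Lemma 11. So all other jobs end before $\tau_z$, and the job of $z$ is solitary. ∎

**Lemma 13.** *The expected sum of the lifetimes of all walkers and jobs is at most $Cn$.*

*Proof.* The walkers contribute $O(n)$ by (5), and the solitary job contributes $O(n)$ by Lemma 7.

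Let $J(a)$ count the other jobs that live longer than $a$, and fix a large constant $a_0$. The total lifetime of the non-solitary jobs is at most $a_0n+\sum_aaJ(a)$, where $a$ runs over $a_0,2a_0,4a_0,\dots$.

Write $m=m(a)$. By (5), the expected number of jobs that are launched after time $m$ or are not $a$-regular is at most $Cna^{-1-\epsilon/4}$. Let $J'(a)$ count the remaining jobs in $J(a)$, and put $S=2(K+1)m$. By Lemma 11, at time $S/2$ these jobs have disjoint territories of at least $m$ cells. No living walker visits these cells from time $S/2$ until time $a/8\ge S\log^3S$.

If $a\le a_*$, choose $m$ cells by a fixed rule from each territory that has at least $m$ cells at time $S/2$. Lemma 10 gives $\mathbb EJ'(a)\le Cna^{-1-\epsilon/4}$.

If $a>a_*$, then $J'(a)=0$ on the event of Lemma 12. In any case $J'(a)\le n/m$, and so $J'(a)=0$ when $m>n$. These values of $a$ therefore contribute at most $Cn^{1-\epsilon/10}\log^5n$ to $\sum_aa\,\mathbb EJ'(a)$. Adding the bounds proves the lemma. ∎

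*Proof of Theorem 1.* The bound on the cost follows from (2) and Lemma 13. The time at which the last head disappears is at most the sum of all lifetimes, and nothing happens after that time. The second assertion follows from Lemmas 7 and 12. The function being computed enters only through the Turing machine of stage 4. ∎

## 6 Lower bounds

In this section the initial bits are independent and fair, and degrees are at most $4$. We construct a run by attaching to each ring a uniform port and the coins used at that ring.

Each edge is selected at rate at most $2$. Information travels along a path only if its edges are selected in order. Counting paths gives the following *locality* property. Except with probability $(8t)^R/R!$, the states and calls of a node up to time $t$ are determined by its ball of radius $R+1$ and the randomness in that ball.

### 6.1 The cycle

*Proof of Theorem 4.* Let $\pi_n(t)$ be the probability that a given node of the $n$-cycle is not passive at time $t$. There are finitely many states, so a non-passive node takes part in a call during the next time unit with probability at least $c$. Hence, for integer $T$,
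$$\mathbb EN(T)\ge cn\sum_{t=0}^{T-1}\pi_n(t). \tag{6}$$

Let $t$ be a large integer, and consider the cycle with $Dt$ nodes, where $D$ is a large integer constant. Fix a node. Let $b$ be the belief on which it would settle if it took part in no call after time $t$, with $b=0$ if it would not settle. By locality with $R=50t$, the bit $b$ is determined by the randomness at $100t+3$ nodes, except with probability $e^{-t}$. By the central limit theorem, $\mathbb P[b=\mathfrak b]\le0.6$ when $D$ and $t$ are large.

If all nodes are passive at time $t$ and consensus is reached, then $b=\mathfrak b$. So all nodes are passive with probability at most $0.7$, and $\pi_{Dt}(t)\ge0.3/(Dt)$. By locality, $\pi_n(t)\ge\pi_{Dt}(t)-2e^{-t}\ge c/t$ for all large $t$ and all $n\ge Dt$.

Take $T=\lfloor n^{1/4}\rfloor$. Then (6) gives $\mathbb EN(T)\ge cn\log n$. Locality gives $\operatorname{Var}N(T)=O(nT^3)=o(n^2)$. It also shows that a fixed node has the wrong belief at time $T$ with probability $1/2-o(1)$. On that event $N_{\rm consensus}\ge N(T)$. ∎

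### 6.2 Networks of dimension below two

Fix $d<2$ and an integer $r\ge2$ with $10r\le r^{2/d}$.

An *atom* is a cycle of length $8r$ with a triangle attached at each of its nodes. The edge $(u,v)$ of a triangle that does not touch the cycle is called a *socket*. Sockets are oriented, and all have the same port numbers. To *switch* two sockets $(u,v)$ and $(u',v')$, replace them by the edges $(u,v')$ and $(u',v)$, keeping the ports. The new edges are not sockets.

A network of level $0$ is an atom. A network of level $j+1$ consists of between $r$ and $2r$ networks of level $j$, joined by switches in the pattern of a tree of diameter at most $4$. Let $\mathcal H$ be the family of all these networks. A member with $a$ atoms has $a-1$ switches, and so has at least $n/4$ sockets. A *double* is two copies of a member of $\mathcal H$ joined by one switch.

**Lemma 14.** *For some $C_0$, all members of $\mathcal H$ and all doubles lie in $\mathcal G(4,d,C_0)$.*

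*Proof.* A network of level $i$ has between $r^i$ and $C(2r)^i$ nodes. Even with its sockets deleted, its diameter is at most $C5^i$. On a connected graph, the sum of squared deviations of a function from its mean is at most the number of nodes, times the diameter, times the sum of squared differences along edges.

Apply this to each level $i$ piece of the network, or to the whole network if it has no such pieces. For every $i\ge0$ and every $\phi$ of mean zero, we obtain
$$\|\phi\|_2^2\le C(10r)^i\langle\phi,(I-P)\phi\rangle+r^{-i}\|\phi\|_1^2 .$$
Let $\phi_t=P^t(x,\cdot)-1/n$ and $u_t=\|\phi_t\|_2^2=P^{2t}(x,x)-1/n$. Then $\|\phi_t\|_1\le2$ and $u_t-u_{t+1}\ge\langle\phi_t,(I-P)\phi_t\rangle$. Choosing the least $i$ with $4r^{-i}\le u_t/2$ gives $u_t-u_{t+1}\ge cu_t^{1+2/d}$. Hence $u_t\le Ct^{-d/2}$. Since $P^t(x,x)$ is nonincreasing, (1) follows. ∎

Fix a time $T$ and cut $[0,T]$ into equal intervals. A run is *tidy* at a socket $e$ if no interval contains two rings among the three nodes of its triangle. Choose the intervals so short that this has probability at least $0.99$.

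The *record* of $e$ in a tidy run lists the calls across $e$ up to time $T$. For each call it gives the interval, the direction, and the states of both ends before the ring and after the call. The number $Q$ of possible records depends only on $T$ and the protocol.

**Lemma 15 (Splicing).** *Consider independent runs on networks $G$ and $G'$ with sockets $e$ and $e'$. For events $E$ and $E'$ of the two runs, put*
$$\omega=\sum_{\text{records }\sigma}\min\big(\mathbb P[E,\ e\text{ has record }\sigma],\ \mathbb P[E',\ e'\text{ has record }\sigma]\big).$$
*Switch $e$ with $e'$, and run the protocol on the resulting network with the same randomness. With probability at least $\omega^2/Q$, both events occur and the new run agrees with the two old runs from time $T$ until their first later call across $e$ or $e'$.*

*Proof.* By the Cauchy–Schwarz inequality, with probability at least $\omega^2/Q$ both events occur, both runs are tidy, and the records coincide. We show by induction that the configurations then agree at the end of each interval.

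Only intervals containing a call across $e=(u,v)$ need attention. Suppose that $u$ calls $v$, so that $u'$ calls $v'$ in the same interval. In the new run, $u$ calls $v'$ and $u'$ calls $v$. Each caller meets the same state and port as before, and so produces the same pair of new states. The two pairs are equal because the records coincide. By tidiness, nothing else involves these four nodes during the interval. ∎

*Proof of Theorem 2.* Take $C_0$ from Lemma 14. Suppose, for a contradiction, that for some $M$ we have $\mathbb P[N_{\rm consensus}>Mn]<1/4$ on all large networks of the class.

Write $c_G(t)=\mathbb EN(t)/|G|$. For fixed $t$, locality has three consequences as $|G|\to\infty$.

- **(L1)** The history of a bounded set of nodes up to time $t$ is asymptotically independent of $\mathfrak b$, and $\mathfrak b$ is asymptotically fair.
- **(L2)** $\operatorname{Var}N(t)=o(|G|^2)$.
- **(L3)** $c_H(t)-c_G(t)\to0$, uniformly over networks $H$ made from copies of $G$ using fewer switches than copies.

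By (L1), $\tau_{\rm consensus}\ge t$ with probability at least $1/2-o(1)$. So $N(t)\le Mn$ with probability at least $1/4-o(1)$, and (L2) gives
$$M_*:=\sup_t\limsup_Gc_G(t)\le M.$$
Here and below, the limit superior is over $G\in\mathcal H$ with $|G|\to\infty$.

Let $\delta=10^{-5}$, and fix $T$ with $\limsup_Gc_G(T)>M_*-\delta$. This determines $Q$. Put $\theta=\delta/Q$ and
$$\Psi=\sup_t\limsup_G\big(c_G(T)+c_G(t)\big)\ge2M_*-2\delta .$$
Choose $T_1\ge T$ and then a large $G\in\mathcal H$ such that
$$c_G(T)+c_G(T_1)>\Psi-\theta,\qquad c_G(T_1)\le M_*+\delta. \tag{7}$$
It follows that $c_G(T)\ge M_*-4\delta$. We will build networks that contradict the definition of $\Psi$.

*Step 1: sockets must be used again.* Let $t_e$ be the time of the first call across the socket $e$ after $T$. We claim that $\mathbb P[t_e<\infty]\ge0.4$ for every socket of $G$, provided $G$ is large.

If not, apply Lemma 15 to two copies of $(G,e)$. Let $E$ be the event that $t_e=\infty$, consensus is reached, and $\mathfrak b=0$. Let $E'$ be the same event with $\mathfrak b=1$. By (L1), $\omega\ge0.49-0.4-o(1)\ge0.05$. So with probability at least $0.05^2/Q$, the two halves of the double settle on different beliefs. This contradicts consensus w.h.p.

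*Step 2: many calls are late.* Let $k\ge|G|/4$ be the number of sockets of $G$, and let $e$ be a uniform socket. Since $c_G(T_1)-c_G(T)\le5\delta$, we have $\mathbb P[t_e\le T_1]\le20\delta$. So there is a finite $T_2$, depending on $G$, with $\mathbb P[T_1<t_e\le T_2]\ge0.38$.

Let $E_e$ be the event that $T_1<t_e\le T_2$ and at least $k/10$ sockets $f$ have $T_1<t_f<t_e$. In any run, at most $\lceil k/10\rceil$ sockets satisfy the first condition without the second. Hence $\mathbb P[E_e]\ge0.27$.

*Step 3: a larger network.* Join $r^i$ *core* copies of $G$ into a member of $\mathcal H$, using a star on $r$ pieces at each new level. For each core copy, independently choose a uniform socket $e$ of $G$ and toss a fair coin. If the coin shows heads and the copy of $e$ is still a socket, switch it with the socket $e$ of a new *pendant* copy of $G$. The resulting network $H$ lies in $\mathcal H$, and $|H|\le2r^i|G|$.

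By (L3), we may assume that $G$ is so large that $|c_H(t)-c_G(t)|\le\theta$ for $t=T$ and $t=T_1$, for every $i$ and every outcome. Now take $i$ so large that every outcome satisfies $c_H(T_2)\le M_*+\delta$ and $c_H(T)+c_H(T_2)\le\Psi+\theta$. With (7), this gives
$$c_H(T_2)-c_H(T)\le6\delta,\qquad c_H(T_2)-c_H(T_1)\le4\theta. \tag{8}$$

*Step 4: pendant copies behave as if they were alone.* Pick a uniform core copy. Let $H'$ be the network obtained by setting its coin to tails, and let $e'$ be its copy of the chosen socket $e$. The choice of $e$ is independent of $H'$ and of the copy.

Let $E'$ be the event that, in a run on $H'$, no call crosses $e'$ during $(T,T_2]$. For each core copy, the law of $H'$ is at most twice the law of $H$. So by (8), the probability that $e'$ is a socket and $E'$ fails is at most
$$2\cdot\frac{6\delta\cdot2r^i|G|}{r^ik}\le0.01 .$$

On average, fewer than two sockets of a core copy are used in the core. So if $G$ is large, then with probability at least $0.99$ the edge $e'$ is a socket far from every switch. By locality, the records of $e$ in $G$ and of $e'$ in $H'$ then have laws within $0.01$ in total variation. For such choices, the quantity in Lemma 15 satisfies
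$$\omega\ge\mathbb P[E_e\mid e]-\mathbb P[E'\text{ fails}\mid H',e']-0.02 .$$
Set $\omega=0$ for the other choices. The average of $\omega$ is at least $0.2$, so the average of $\omega^2/Q$ is at least $0.04/Q$.

If the coin shows heads, then $H$ is the network of Lemma 15. On the event described there, the pendant copy follows the run on $G$ until time $t_e$. It therefore makes at least $k/10$ calls during $(T_1,T_2]$. Summing over the core copies, the expected number of calls in $H$ during $(T_1,T_2]$ is at least
$$r^i\cdot\frac12\cdot\frac{0.04}{Q}\cdot\frac{|G|}{40}=\frac{5\cdot10^{-4}}{Q}\,r^i|G|.$$
By (8), it is at most $8\theta r^i|G|=8\cdot10^{-5}r^i|G|/Q$. This is a contradiction. ∎

## 7 Upper bound for the square torus

### 7.1 The protocol

Here $n=L^2$. Use the protocol of Section 5.1 with $\Delta=4$ and $\gamma=1/20$, and with two changes.

**Walkers.** Cut the steps $s\in[2^j,2^{j+1})$ into blocks of length $\ell=2^{\lfloor j/2\rfloor}$. At the start of a block, the walker draws $u$ uniformly from $\{0,\dots,\ell-1\}$. It takes $u$ steps east and then $\ell-u$ steps north. The number $u$ is stored on a second track of the walker's cells. Locating the last $\lfloor j/2\rfloor$ digits of $s$ and comparing them with $u$ takes $O(k(s))$ tours. So the number of moves in step $s$ still depends only on $s$ and has order $k(s)^2$.

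**The spanning tree.** Replace stage 2 of the worker's program as follows. The worker marks the row through $\rho$ by extending a $J_2$ path eastward until the next cell is occupied, and then retracting it. It marks the column through $\rho$ in the same way. Apart from $\rho$, nodes of this row point west and nodes of this column point south. In one tour, every other node is given an arrow west or south by a fair coin. This takes $O(n)$ moves.

### 7.2 Analysis

*Proof of Theorem 3.* Section 5.2 used (1) only for (P0)–(P2), for the cost of stage 2, and for a polynomial tail bound on heights. The cost of stage 2 is now $O(n)$, and (P0) holds by translation invariance. We check the remaining properties.

*(P1).* We may assume that $S$ is large. The relevant blocks have lengths between $\sqrt S/2$ and $\sqrt{3S}\le L$. Any $S^{2/3}$ consecutive steps contain a complete new block. So at each step counted in (P1), the probability of being at a given node is at most $2/\sqrt S$. The sum of the two coordinates increases by $1$ at every step. A given node can therefore be visited only at steps in one residue class modulo $L$. The expected number of visits is at most
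$$\Big(1+\frac{2S}{L}\Big)\frac{2}{\sqrt S}\le6S^{-\gamma/2}.$$

*(P2).* Here $n^{1-2\gamma}=n^{0.9}$. Divide the second half of the next $n^{0.9}$ steps into $\lfloor n^{0.15}\rfloor$ stretches, each of at least $n^{0.75}/3$ steps. Block lengths in these stretches lie between $n^{0.45}/3$ and $2L$. So each stretch contains at least $cn^{0.25}$ complete blocks before its last $L$ steps.

Every nontrivial Fourier coefficient modulo $L$ of the uniform law on $\{0,\dots,\ell-1\}$ has modulus at most $1-c\min(1,\ell^2/L^2)\le1-cn^{-0.1}$. Hence, given the past at the start of a stretch, at each of its last $L$ steps the first coordinate takes every value with probability at least $1/(2L)$.

Some line $\{x+y\equiv i \bmod L\}$ contains at least $|A|/L$ nodes of $A$. The walker is on that line at a deterministic step among these last $L$. So each stretch hits $A$ with conditional probability at least $n^{-0.1}/2$, and (P2) follows.

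*Heights.* Identify the torus with $\{0,\dots,L-1\}^2$, with $\rho$ at the origin, and extend the random arrows to the whole quadrant. For a node off the axes, the descendants at distance $i$ form an interval of an antidiagonal. As $i$ increases, the length of this interval changes by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, until it reaches $0$. It starts at $1$, so it survives $h$ steps with probability at most $C/\sqrt h$.

For $h\le2\sqrt n$, the expected number of nodes of height at least $h$ is therefore at most $2L+Cn/\sqrt h\le Cn/\sqrt h$. This replaces Lemma 6, and Lemmas 7–13 apply as before. ∎

## References

[AM94] Y. Afek and Y. Matias. Elections in anonymous networks. *Inform. and Comput.* 113, 1994.

[Ald90] D. Aldous. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J. Discrete Math.* 3, 1990.

[Ang80] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

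[BEF+26] P. Berenbrink, R. Elsässer, T. Friedetzky, T. Götte, L. Hintze and D. Kaaser. Counting in population protocols on graphs. arXiv:2608.17590.

[BGZ26] L. Blin, S. Gay and I. Ziccardi. Informative trains: a memory-efficient journey to a self-stabilizing leader election algorithm in anonymous graphs. arXiv:2602.17541.

[BP21] S. Brânzei and Y. Peres. Consensus with bounded space and minimal communication. arXiv:2101.00025.

[Bro89] A. Broder. Generating random spanning trees. *FOCS*, 1989.

[DS96] P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. *J. Theoret. Probab.* 9, 1996.

[DV12] M. Draief and M. Vojnović. Convergence speed of binary interval consensus. *SIAM J. Control Optim.* 50, 2012.

[FHPR20] G. Fanti, N. Holden, Y. Peres and G. Ranade. Communication cost of consensus for nodes with limited memory. *Proc. Natl. Acad. Sci. USA* 117, 2020. arXiv:1901.01665.

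[FL87] G. Frederickson and N. Lynch. Electing a leader in a synchronous ring. *J. ACM* 34, 1987.

[GRS18] S. Gilbert, P. Robinson and S. Sourav. Leader election in well-connected graphs. *PODC*, 2018.

[Hut18] T. Hutchcroft. Interlacements and the wired uniform spanning forest. *Ann. Probab.* 46, 2018.

[IL94] G. Itkis and L. Levin. Fast and lean self-stabilizing asynchronous protocols. *FOCS*, 1994.

[KM21] D. Kowalski and M. Mosteiro. Time and communication complexity of leader election in anonymous networks. arXiv:2101.04400.

[KPP+15] S. Kutten, G. Pandurangan, D. Peleg, P. Robinson and A. Trehan. On the complexity of universal leader election. *J. ACM* 62, 2015.

[MP05] B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields* 133, 2005.

[MZ87] Y. Mansour and S. Zaks. On the bit complexity of distributed computations in a ring with a leader. *Inform. and Comput.* 75, 1987.

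[RSSV25] J. Rybicki, J. Solnerzik, O. Stietel and R. Vacus. Space-efficient population protocols for exact majority on general graphs. arXiv:2508.11384.

[RSV26] J. Rybicki, J. Solnerzik and R. Vacus. Near-optimal population protocols on bounded-degree trees. arXiv:2602.16222.

[Sch67] A. Scheidegger. A stochastic model for drainage patterns into an intramontane trench. *Bull. Int. Assoc. Sci. Hydrol.* 12, 1967.

[TT20] R. Tessera and M. Tointon. Sharp relations between volume growth, isoperimetry and escape probability in vertex-transitive graphs. arXiv:2001.01467.

[Wil96] D. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
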